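# As Many Probes as Dimensions: The Minimax Regret of Joint AP Probing and Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the contextual bandit with probing (CBwP) model of Xu, Zhang, Pathak and Zheng, in which a client at a location in $[0,1]^d$ probes $K$ of $N$ Bernoulli links before using one. Suppose the optimal offline policy has outage probability at most $h_t$ in round $t$. For every sequence $(h_t)$, we show that the minimax regret over $T$ rounds is

$$N\left(\frac TN\right)^{\frac{(d-K)^+}{d+1}}+N^{\frac1{d+2}}\Big(\sum_{t=1}^T h_t^{\kappa}\Big)^{\frac{d+1}{d+2}},\qquad \kappa=1+\frac1{d+1}-\frac1{K+1},$$

up to a factor that depends only on $K$ and $d$. One algorithm attains this rate without knowing $T$ or $(h_t)$. The rate has a threshold at $K=d$. If every location has some perfectly reliable link, then $K\ge d$ probes keep the expected number of outages at $O(N)$ forever. With $K<d$ probes, every algorithm suffers polynomially many outages on some such instance.

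## I. Introduction

Dense wireless networks are built so that a client has a good access point (AP) wherever it goes. Which AP is good at which location must be learned. Xu et al. [1] model this task as a Lipschitz contextual bandit in which $K$ links can be probed before each transmission. For Bernoulli links, $d$-dimensional locations and fixed $K$, the regret bound they state is of order

$$H\,(N\log T)^{\frac1{d+2}}\,T^{\frac{d+1}{d+2}}+1,\qquad H=\Big(1-\min_{a,x}\mu(a|x)\Big)^K, \tag{1}$$

where $\mu(a|x)$ is the success probability of link $a$ at location $x$.

The benefit of probing enters (1) only through $H$, which is determined by the worst link at the worst location. A single blocked link makes $H=1$. It is natural to ask whether $H$ can be replaced by the outage probability of the *best* links, and whether the regret can then stop growing with $T$.

In this paper, we answer both questions with matching lower and upper bounds. The answer depends on how $K$ compares with $d$, as the following example suggests. Hide one perfect link among links that fail with probability $s$. Finding it takes about $N/s$ rounds, and each round that misses it is an outage with probability $s^{K+1}$. The Lipschitz condition leaves room for about $s^{-d}$ independent copies of this search, at a total cost of $Ns^{K-d}$. The cost diverges as $s\to0$ exactly when $K<d$.

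We first extend this example to a lower bound for every outage sequence $(h_t)$. We then give an algorithm that matches it without logarithmic factors. In the critical case $K=d$, every scale $s$ costs about $N$, so one might expect regret $N\log T$. The regret is in fact $\Theta(N)$, because different scales of the same link compete for volume.

## II. Related Work

The CBwP model is due to [1], and [2] adds probing overhead and more general link rates. Without probing, the rate $T^{(d+1)/(d+2)}$ for Lipschitz contexts is classical [3], [4]. With Bernoulli links and a single context, the reward is that of a cascading bandit [5], for which Vial et al. [6] obtain nearly minimax regret using variance-aware estimates. Small-loss bounds for contextual bandits appear in [7], [8]. They involve the log-cardinality or the regression regret of a function class, and they are not independent of $T$ for Lipschitz classes.

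Two lines of work are closest to our threshold. Bhaskara et al. [9] and Guan [10] obtain bounded regret from probing, without contexts and against the best single arm. When that arm is perfect, their benchmark agrees with ours, so the $\Theta(N)$ rate for a single context with a perfect link is known [10]. Doron-Arad, Mehalel and Mossel [11] show that noiseless online regression of Lipschitz functions has finite total loss when the loss exponent exceeds $d$, and unbounded loss when it is below $d$. Our feedback is noisy and partial, and our benchmark may have any outage sequence.

The algorithm uses several known ideas: adaptive partitions [3], [4], two-stage sampling [12], and a random confidence multiplier shared by all arms [13]. The inverse-probability step in Lemma 4 follows the analysis of Thompson sampling [14], and Lemma 1 is the standard hidden-arm argument [15]. We do not rely on the regret analysis of [1].

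## III. System Model and Problem Formulation

### A. Contextual Bandits with Probing

Let $K,d\ge1$, $N\ge K+2$ and $T\ge N$. (If $N=K+1$, zero regret is trivial.) The context space is $X=[0,1]^d$ with the maximum norm. An *instance* consists of a fixed sequence $x_1,\dots,x_T\in X$ and a 1-Lipschitz *failure probability* $q_a=1-\mu(a|\cdot):X\to[0,1]$ for each of the $N$ arms.

In round $t$, arm $a$ is off with probability $q_a(x_t)$ and on otherwise, independently across arms and rounds. The learner sees $x_t$, adaptively probes up to $K$ arms, and then plays any arm. It observes reward 1 if the played arm is on, and reward 0, an *outage*, otherwise.

Let $\ell_t^\star$ be the smallest outage probability achievable in round $t$ when the $q_a$ are known. The regret $\mathbb E R(T)$ is the expected number of outages minus $\sum_t\ell^\star_t$. We write

$$L=K+1,\qquad \alpha=\frac{L}{d+1},\qquad \kappa=\frac{K+\alpha}{L},\qquad B=N\left(\frac TN\right)^{(1-\alpha)^+}.$$

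These satisfy

$$\alpha(d+2)=K+\alpha+1,\qquad \alpha\le K,\qquad \kappa<1+\tfrac1{d+1}. \tag{2}$$

The symbols $\lesssim,\gtrsim,\asymp$ hide factors that depend only on $K$, $d$ and any moment orders in use. A *scale* is a number $2^{-j}$ with $j\in\{0,1,\dots\}$. For a scale $s$, the notation $u\sim s$ means $s/2<u\le s$.

### B. Offline Problem with Bernoulli Rewards

Fix the history before round $t$ and the learner's internal randomness. Let $S_t$ be the set of arms that it probes or plays if every probe returns off, so $|S_t|\le L$.

**Claim 1.** *The outage probability in round $t$ is at least $\prod_{a\in S_t}q_a(x_t)$. Equality holds if the learner plays an arm that is on whenever it has probed one.*

*Proof.* If all arms of $S_t$ are off, the learner follows the all-off path and plays one of them. Under the stated condition, this is the only way to fail. ∎

Thus $\ell_t^\star$ is the product of the $L$ smallest values $q_a(x_t)$, as in [1, Lemma 3]. We call an instance *covered* if $\min_a q_a(x)=0$ for all $x\in X$. In a covered instance, the regret is the expected number of outages.

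## IV. The Lower Bound

Let $0<s\le1/2$, and suppose that $0<\rho\le s/2$ or $\rho=s$. Put

$$n(s,\rho)=\lceil c_0Ns/\rho^2\rceil,\qquad c_0=\frac1{8L(K+2)^2}.$$

An *$(s,\rho)$-site* is a context, visited at least $n(s,\rho)$ times, at which a hidden arm $J$ fails with probability $s-\rho$ and all other arms fail with probability $s$. We require that $J$ is uniform, is independent of the other hidden arms, and has no effect at any other visited context.

**Lemma 1.** *Every algorithm has expected regret $\gtrsim n(s,\rho)\,s^K\rho$ at an $(s,\rho)$-site.*

*Proof.* Fix the other hidden arms and the internal randomness. Let $P_j$ be the law of the run when $J=j$, and let $P_0$ be the law when all arms fail with probability $s$ at the site. Consider a round $t$ among the first $n(s,\rho)$ visits. Let $n_j$ count the earlier visits in which arm $j$ was observed. Then $\sum_jn_j\le Lc_0Ns/\rho^2$. On the history before round $t$, we claim that

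$$\mathrm{TV}(P_0,P_j)\le\sqrt{2\rho^2\,\mathbb E_0n_j/s}.$$

If $\rho\le s/2$, each observation of $j$ at the site contributes KL divergence at most $\rho^2/((s-\rho)(1-s+\rho))\le4\rho^2/s$, and Pinsker's inequality applies. If $\rho=s$, couple the two runs until $j$ is first seen off at the site. This gives $\mathrm{TV}\le\min(1,s\,\mathbb E_0n_j)$, which also implies the claim.

By concavity, the average of these distances over $j$ is at most $\sqrt{2Lc_0}=1/(2(K+2))$. The average of $P_0(j\notin S_t)$ is at least $1-L/N\ge1/(K+2)$. Hence $J\notin S_t$ with probability at least $1/(2(K+2))$. By Claim 1, the regret of the round is then at least $s^L-s^K(s-\rho)=s^K\rho$, and it is nonnegative otherwise. ∎

**Lemma 2.** *For every algorithm there is a covered instance with $\mathbb ER(T)\gtrsim B$.*

*Proof.* Take $s=\frac14(N/T)^{1/(d+1)}$ if $K<d$, and $s=\frac14$ otherwise. Then $n=n(s,s)$ satisfies $n\asymp N/s$ and $n\le T$. Choose

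$$\min\{\lfloor 1/(2s)\rfloor^d,\ \lfloor T/n\rfloor\}\gtrsim s^{-d}$$

points at mutual distance at least $2s$. Visit only these points, each at least $n$ times, and give each an independent uniform hidden arm.

Let $q_a(x)$ be the maximum of $(s-\|x-\bar x\|)^+$ over the points $\bar x$ whose hidden arm is not $a$. Empty maxima are zero throughout the paper. These functions are 1-Lipschitz. Each $x$ is at distance less than $s$ from at most one point, so the instance is covered.

Every point is an $(s,s)$-site. By Lemma 1, the regret averaged over the hidden arms is $\gtrsim s^{-d}(N/s)s^{K+1}=Ns^{K-d}\asymp B$. ∎

We can now treat an arbitrary outage sequence.

**Theorem 1.** *Let $h_1,\dots,h_T\in[0,1]$. For every algorithm, even one that knows these numbers, there is an instance with $\ell^\star_t\le h_t$ for all $t$ and*

$$\mathbb ER(T)\gtrsim B+N^{\frac1{d+2}}\Big(\sum_th_t^\kappa\Big)^{\frac{d+1}{d+2}}.$$

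*Proof.* Lemma 2 gives the first term, so assume that some $h_t$ is positive. Assign to each round with $h_t>0$ the scale $s$ that satisfies $h_t^{1/L}/64<s\le h_t^{1/L}/32$. Let $T_s$ be the number of rounds assigned to $s$, and put

$$\Gamma=\sum_sT_ss^{K+\alpha}\asymp\sum_th_t^\kappa.$$

Define $\delta$ by $\delta^{d+2}\Gamma=c_1N$, where $c_1=c_0/(2\cdot8^d)$. The second term of the theorem has order $\delta\Gamma=c_1N\delta^{-(d+1)}$. It suffices to show that either $\delta\Gamma\lesssim B$ or some admissible instance has regret $\gtrsim\delta\Gamma$.

Put $\rho_s=\delta s^\alpha$ and $n_s=\lceil c_0Ns/\rho_s^2\rceil$. Call a scale *usable* if $T_s\ge n_s$ and $\rho_s\le s/2$. One of the following three groups of scales contributes at least $\Gamma/3$ to $\Gamma$.

*(a) Scales with $T_s<n_s$.* Here $T_s\le c_0Ns/\rho_s^2$, so these scales contribute at most $c_0N\delta^{-2}\sum_ss^{L-\alpha}\lesssim N\delta^{-2}$. Hence $\delta\gtrsim1$, and $\delta\Gamma\lesssim N\le B$.

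*(b) Scales with $\rho_s>s/2$.* These satisfy $s^{1-\alpha}<2\delta$. If $\alpha\ge1$, then $\delta>1/2$ and we conclude as in (a). If $\alpha<1$, then $\Gamma\lesssim T\delta^{(K+\alpha)/(1-\alpha)}$. By (2), this gives $N/T\lesssim\delta^{(d+1)/(1-\alpha)}$, so again $\delta\Gamma\lesssim B$.

*(c) Usable scales.* For each usable $s$, we place $k_s=\lfloor T_s/n_s\rfloor$ disjoint cubes of side $4\rho_s$. By (2),

$$\sum_sk_s\rho_s^d\le\sum_s\frac{T_s\rho_s^{d+2}}{c_0Ns}\le\frac{\delta^{d+2}\Gamma}{c_0N}=\frac1{2\cdot8^d}.$$

Pack the cubes of scale $s$ in layers perpendicular to the first axis. A layer holds at least $(8\rho_s)^{-(d-1)}$ cubes, so they fit in a slab of width at most $2s+8^dk_s\rho_s^d$. Add a margin of width $2s$ on each side. Since $\sum_ss\le1/16$, the slabs and margins have total width at most $6/16+1/2<1$, and they fit side by side in $X$.

Let $q_0$ equal $s$ on the slab of scale $s$, fall linearly to zero across its margins, and vanish elsewhere. Give each cube an independent uniform hidden arm. Define

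$$q_a(x)=q_0(x)-\max\big(\rho_s-\tfrac12\|x-\bar x\|\big)^+,$$

where the maximum is over cubes with hidden arm $a$, and $\bar x$ and $s$ are the center and scale of the cube. Both terms are $\frac12$-Lipschitz, and $0\le q_a\le q_0$.

Send $n_s$ of the rounds of scale $s$ to each center of scale $s$. Send all remaining rounds to the origin, where $q_0=0$. Then $\ell^\star_t\le h_t$ for all $t$, and each center is an $(s,\rho_s)$-site. Since $k_sn_s\ge T_s/2$, Lemma 1 gives average regret

$$\gtrsim\sum_{s\text{ usable}}T_ss^K\rho_s\ge\delta\Gamma/3.\qquad∎$$

## V. A Matching Algorithm

### A. Algorithm Description

For each arm $a$, the algorithm keeps a partition of $X$ into *active* dyadic cubes. Cubes are half-open except on the upper faces of $X$. Each active cube $D$ carries an estimate $p(a,D)$ of $q_a$, fixed when $D$ becomes active. In round $t$, let $r_a$ and $p_a$ be the side and the estimate of the active cube of $a$ that contains $x_t$. Put $m=d+4$ and $f=4(d+2)$. There are three rules.

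- **Selection rule.** The $K$ arms with the smallest $p_a$ are the *leaders*. Let $\theta$ be the smallest estimate of a non-leader. Draw a fresh $\xi\ge1$ with $\Pr(\xi>u)=u^{-m}$ for $u\ge 1$. A non-leader $a$ is *eligible* if $p_a\le\theta+\xi r_a$. The *challenger* $b$ is the eligible arm with the largest $r_a$. Ties are broken by label.
- **Probing and playing rule.** Put the set $S_t$, consisting of the leaders and the challenger, in uniformly random order. Probe the first $K$ arms in turn, and play the first that is on. If all are off, play the last arm. The first arm in the order is *sampled*, and only its outcome is recorded.
- **Activation rule.** An active cube of side $r$ first collects $1/r$ samples of its arm, of which $F_1$ are off. It then collects $n'=(1+F_1)/r$ more, of which $F_2$ are off. It is then replaced by its $2^d$ children. Their estimate is $(F_2-f)^+/n'$, rounded down to a multiple of $r/2$.

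> **Algorithm 1: Leaders and one challenger**
>
> 1. For each arm, activate $X$ with estimate 0.
> 2. In each round $t=1,2,\dots$:
>    - Observe $x_t$ and form $S_t$ by the selection rule.
>    - Apply the probing and playing rule.
>    - Record the sample in the sampled arm's active cube at $x_t$, and apply the activation rule.

**Remark 1.** Confidence terms that grow with $\log T$ are replaced here by the heavy tail of $\xi$, which lets a good arm recover from a bad estimate. Choosing the widest eligible cube lets us charge the wait for this recovery to samples that other arms need anyway.

### B. Theoretical Analysis

Fix an instance. Write $\|Y\|_k=(\mathbb E|Y|^k)^{1/k}$. For an arm $a$ and a dyadic cube $D$ of side $r$, define:

- $n(a,D)$, the number of samples that $D$ collects for $a$;
- $\sigma(a,D)$, the supremum of $q_a$ on the parent of $D$ (on $X$ if $D=X$);
- $Z(a,D)=\max\{1,\ \sup_{x\in D}|p(a,D)-q_a(x)|/r\}$.

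If $D$ never becomes active for $a$, set $p(a,D)=0$ and $Z(a,D)=1$. We begin with two claims, one statistical and one geometric.

**Claim 2.** *For every pair $(a,D)$ and every $k\ge1$,*

$$\|n\|_k\lesssim(\sigma+r)/r^2,\qquad \|Z\|_k\lesssim1,\qquad \mathbb E\,p^f\le\sigma^f.$$

*Proof.* Give each stage of each pair its own sequence of independent uniform variables. Declare a sample off when its variable is below $q_a(x_t)$. Then $n\le(2+F_1)/r$, and $F_1$ is at most a $\mathrm{Bin}(1/r,\sigma)$ variable. This gives the first bound.

The other two bounds are trivial for $D=X$. Otherwise, let $F_1,F_2,n'$ refer to the parent, on which $q_a$ lies between $\sigma^-=(\sigma-2r)^+$ and $\sigma$. Condition on the run up to the end of the parent's first stage. If the second stage is completed, then $F_2$ lies between two variables with laws $\mathrm{Bin}(n',\sigma^-)$ and $\mathrm{Bin}(n',\sigma)$.

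The deviation of a binomial variable from its mean $\lambda$ has $k$-norm $\lesssim1+\sqrt\lambda$. Since $1/n'\le2r$, the conditional $k$-norm of $Z$ is

$$\lesssim1+\frac1r\sqrt{\frac{\sigma}{n'}}=1+\sqrt{\frac{2\sigma/r}{1+F_1}}.$$

Now $F_1\ge F^-$, where $F^-$ has law $\mathrm{Bin}(1/(2r),\sigma^-)$. Its mean $\lambda$ satisfies $\sigma/r\le2(1+\lambda)$. Since $\Pr(F^-\le\lambda/2)\le e^{-\lambda/8}$, the ratio $(1+\lambda)/(1+F^-)$ has bounded moments. This gives the second bound.

Finally, $((F-f)^+)^f\le F(F-1)\cdots(F-f+1)$ for integers $F\ge0$. When $F$ has law $\mathrm{Bin}(n',\sigma)$, the right side has mean at most $(n'\sigma)^f$. ∎

Let $\chi(u)=\min(u,1/u)$, with $\chi(0)=0$.

**Claim 3.** *There are deterministic weights $\nu_s\ge0$, indexed by scales, such that:*

1. *$\sum_s\nu_s\lesssim N$, and $\nu_{s'}\le\nu_s\,s'/s$ whenever $s'\ge s$.*
2. *The number of pairs $(a,D)$ where $D$ has side $r$ and contains a point with $q_a\sim s$ is $\lesssim\nu_s/\min(r,s)^d$.*
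3. *For $r\le s$, the sum of $\chi(\sigma(a,D)/s)^{d+1}$ over all pairs of side $r$ is $\lesssim\nu_sr^{-d}$.*

*Proof.* Put

$$\bar\nu_s=\sum_a\mathrm{vol}\{x:s/4\le q_a(x)\le2s\},\qquad \nu_s=\sum_{s'}\bar\nu_{s'}\,\chi(s'/s).$$

Each pair $(a,x)$ is counted at no more than four scales, so $\sum_s\bar\nu_s\le4N$. Part 1 now follows from the form of $\chi$.

A cube in part 2 contains a dyadic cube of side $\min(r,s/4)$ on which $s/4\le q_a\le2s$. This proves part 2, even with $\bar\nu_s\le\nu_s$ in place of $\nu_s$.

Applying this stronger count to parents, the number of pairs of side $r$ with $\sigma\sim s'$ is $\lesssim\bar\nu_{s'}/\min(r,s')^d$. For $r\le s$ we have $\min(r,s')\ge r\chi(s'/s)$. Summing over $s'$ gives part 3. ∎

Within a round we now drop $t$ and $x_t$ from the notation. Let $w_a=Z(a,D)r_a$, where $D$ is the current cube of $a$. Then $w_a\ge\max(r_a,|p_a-q_a|)$. Let $y$ be the smallest true failure probability of a non-leader. The leaders, $\theta$, $y$ and all $w_a$ are determined before $\xi$ is drawn.

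The next two lemmas count the rounds in which a selected arm is poorly known, and those in which a non-leader is wrongly believed to be bad. Neither bound depends on $T$.

**Lemma 3.** *For a scale $s$ and $0<\rho\le s$, the expected number of rounds in which some $c\in S_t$ has $q_c\sim s$ and $w_c\ge\rho$ is $\lesssim\nu_ss\rho^{-(d+2)}$.*

*Proof.* Each arm of $S_t$ is sampled with probability $1/L$. The expectation is therefore at most $L\sum\mathbb E[n\,\mathbf 1\{Zr\ge\rho\}]$, summed over all sides $r$ and the pairs in Claim 3.2. These pairs have $\sigma\le s+2r$. By Claim 2, Cauchy–Schwarz and Markov's inequality, the sum is

$$\lesssim\sum_r\frac{\nu_s}{\min(r,s)^d}\cdot\frac{s+r}{r^2}\cdot\min(1,r/\rho)^{d+3}.$$

The terms with $r\le s$ decay geometrically on both sides of $r=\rho$, and their sum is $\lesssim\nu_ss\rho^{-(d+2)}$. The others sum to $\lesssim\nu_ss^{-(d+1)}\le\nu_ss\rho^{-(d+2)}$. ∎

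**Lemma 4.** *For a scale $s$ and $0<\rho\le s$, the expected number of rounds with $\theta\sim s$ and $\theta-y\ge\rho$ is $\lesssim\nu_ss\rho^{-(d+2)}$.*

*Proof.* Partition $X$ into dyadic cubes $C$ with a common side in $(\rho/8,\rho/4]$. Let $A_C$ be a fixed set of $L$ arms with the smallest failure probabilities at the center of $C$.

For a dyadic cube $D$, consider the triples $(C,a,Q)$ in which $a\in A_C$ and $Q\subseteq D$ is a dyadic cube that meets $C$. Let $Y(D)$ be the maximum of $Z(a,Q)$ over those triples that satisfy $Z(a,Q)\,\mathrm{side}(Q)\ge\rho/2$. Either $Y(D)=0$ or $Y(D)\ge1$.

*Step 1: charging rounds to samples.* Take a round counted by the lemma, with $x_t\in C$. Some non-leader $a\in A_C$ has $q_a\le y+\rho/2$. Indeed, if the arm attaining $y$ is in $A_C$, we take that arm. Otherwise, any non-leader in $A_C$ works by the Lipschitz condition, and one exists because $|A_C|>K$.

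Let $Q$ be the current cube of $a$, and put $Z_0=Z(a,Q)$. Since $p_a\ge\theta\ge q_a+\rho/2$, we have

$$Z_0r_a\ge\rho/2,\qquad p_a\le\theta+Z_0r_a.$$

With conditional probability at least $Z_0^{-m}/(2L)$, we have $Z_0\le\xi\le2Z_0$ and the challenger $b$ is sampled. In that event $a$ is eligible, so the current cube $D$ of $b$ contains $Q$. Hence $Y(D)\ge Z_0$, and the event

$$E(b,D)=\{s/2<p(b,D)\le s+2Y(D)\,\mathrm{side}(D)\}$$

occurs. The expectation in the lemma is therefore at most

$$2L\sum_{(b,D)}\mathbb E\big[n(b,D)\,Y(D)^m\,\mathbf 1_{E(b,D)}\big]. \tag{3}$$

*Step 2: moments of $Y$.* Let $D$ have side $r$. The number of triples in which $Q$ has side $r'\le r$ is $\lesssim(r/\min(r',\rho))^d$. By Claim 2, for any $k\ge1$ and $j>d$,

$$\mathbb E\,Y^k\lesssim\sum_{r'\le r}\Big(\frac r{\min(r',\rho)}\Big)^d\min(1,r'/\rho)^j\lesssim\begin{cases}(r/\rho)^j,&r\le\rho,\\(r/\rho)^{d+1},&r>\rho.\end{cases}$$

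Take $j=4(d+3)$ in the first case, and use $\|\cdot\|_4\le\|\cdot\|_{2d+2}$ in the second. With $\psi(u)=\min(u^{d+3},u^{1/2})$, we obtain

$$\|Y^m\|_4\le\|Y^{m+d+2}\|_4\lesssim\psi(r/\rho). \tag{4}$$

*Step 3: one term of (3).* Fix $(b,D)$ of side $r$. Put $\bar s=\max(r,s)$ and $\chi=\chi(\sigma(b,D)/\bar s)$. We claim that

$$\|Y^m\mathbf 1_E\|_2\lesssim\psi(r/\rho)\,\chi^{d+2}. \tag{5}$$

Suppose first that $\sigma\ge\bar s$. On $E\cap\{Y\ge1\}$, with $Z=Z(b,D)$, we have $\sigma\le p+Zr+2r\le6YZ\bar s$. Thus $Y^m\mathbf 1_E\le Y^{m+d+2}(6Z\chi)^{d+2}$, and (5) follows from (4), Claim 2 and Hölder's inequality.

Suppose instead that $\sigma<\bar s$. On $E$, the estimate $p$ exceeds $s/2$ and is a positive multiple of $r$, so $p\ge\bar s/2$. Claim 2 gives $\Pr(E)\le(2\chi)^{f}$. Since $f=4(d+2)$, (5) follows from (4) and Hölder's inequality.

Finally, $(\sigma+r)\chi\le2\bar s$. By Claim 2 and (5), the term of (3) is $\lesssim\bar s\,r^{-2}\psi(r/\rho)\chi^{d+1}$.

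*Step 4: summation.* By Claims 3.3 and 3.1, the terms of side $r$ sum to

$$\lesssim\nu_s\frac{\bar s^2}{s}\,r^{-(d+2)}\psi(r/\rho)\le\nu_ss\rho^{-(d+2)}\min\{r/\rho,\ (r/\rho)^{1/2-d}\},$$

where we used $\bar s/s\le\max(1,r/\rho)$. The last factor has a bounded sum over dyadic $r$. ∎

We now collect these counts in the form needed for the regret. Put $M=d+3$. In each round, define:

- $U$, the largest $q_c$ among leaders with $w_c\ge q_c/4$;
- $\Theta=\theta\,\mathbf 1\{\theta>3y/2\}$ and $W=\max(U,2\Theta)$;
- $V=q_b\,\mathbf 1\{\xi w_b\ge q_b/8\}$.

The selection rule gives

$$q_c\le\theta+w_c\ \text{ for each leader }c,\qquad q_b\le\theta+2\xi w_b. \tag{6}$$

If a leader has $q_c>2y$ and $w_c<q_c/4$, then $\theta>3q_c/4>3y/2$, so $q_c\le2\Theta$. The same reasoning applies to $b$. Hence

$$q_c\le\max(2y,W)\ \text{ for each leader }c,\qquad y\le q_b\le\max(2y,W,V). \tag{7}$$

Call a round *close* if $y>0$, $W\le y$ and $q_b\le2y$. In a close round, $z=\max_{c\in S_t}q_c$ lies in $[y,2y]$, and we put $\varepsilon=(z-y)/\xi$.

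**Corollary 1.** *For every $\lambda>0$,*

$$\mathbb E\sum_t\big(W^{d+1}+\xi^{-M}V^{d+1}\big)\lesssim N, \tag{8}$$

$$\mathbb E\sum_t\big(W^L+\xi^{-M}V^L\big)\lesssim B, \tag{9}$$

$$\mathbb E\sum_{t\text{ close}}y^{K+\alpha}\,\mathbf 1\{\varepsilon\ge\lambda y^\alpha\}\lesssim N\lambda^{-(d+2)}. \tag{10}$$

*Proof.* By Lemmas 3 and 4 with $\rho=s/8$, the expected number of rounds with $U\sim s$ or $\Theta\sim s$ is $\lesssim\nu_ss^{-(d+1)}$. By Lemma 3 with $\rho=2^{-i}s/32$, the expected number with $V\sim s$ and $2^i\le\xi<2^{i+1}$ is $\lesssim2^{i(d+2)}\nu_ss^{-(d+1)}$. Weighting these counts and summing over $s$ and $i\ge0$ gives (8).

If $\alpha\ge1$, then $L\ge d+1$, and (9) follows because $W\le2$ and $V\le1$. If $\alpha<1$, use $W^L=(W^{d+1})^\alpha$ and $\xi^{-M}V^L\le(\xi^{-M}V^{d+1})^\alpha$. Jensen's inequality and (8) then give the bound $T^{1-\alpha}N^\alpha=B$.

In a close round, $W\le y$ forces $\theta\le3y/2$. Apply (6) to an arm $c$ that attains $z$. Either $\theta-y\ge\varepsilon/2$ with $\theta\in[y,2y]$, or $w_c\ge\varepsilon/4$ with $q_c\in[y,2y]$.

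Now consider the rounds counted in (10) that have $y\sim s$. They satisfy $\lambda(s/2)^\alpha\le\varepsilon\le s$. Apply Lemmas 3 and 4 with $\rho=\lambda(s/2)^\alpha/4$, at scale $s$ and, if $s<1$, at scale $2s$. By Claim 3.1 and (2), the expected number of these rounds is

$$\lesssim\nu_ss(\lambda s^\alpha)^{-(d+2)}=\nu_s\lambda^{-(d+2)}s^{-(K+\alpha)}.$$

Multiplying by $s^{K+\alpha}$ and summing over $s$ gives (10). ∎

By Claim 1, the regret of a round is $\Delta=\prod_{c\in S_t}q_c-\ell^\star$. By (2), we can fix $\beta>d+1$, depending only on $K$ and $d$, such that $\kappa\le1+1/\beta$.

**Lemma 5.** *Let $\delta>0$, and put $\eta=\varepsilon/(\delta y^\alpha)$ in close rounds. Every round satisfies*

$$\Delta\lesssim\xi^M\big(W^L+\delta(\ell^\star)^\kappa\big)+\xi^{-M}\big(V^L+\delta^{-(d+1)}V^{d+1}\big)+\mathbf 1\{\text{close}\}\,\delta y^{K+\alpha}\min(\eta^2,\eta^{1+\beta}).$$

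*Proof.* Define $g\in[0,y]$ by $g^K=\prod_c\min(q_c,y)$, where the product is over the leaders. Every non-leader fails with probability at least $y$, so

$$\ell^\star\ge g^Ky\ge g^L. \tag{11}$$

*Case 1: $W>y$.* By (7), $\Delta\lesssim W^K\max(W,V)$. This is at most $\xi^MW^L$ if $V\le\xi^MW$, and at most $\xi^{-M}V^L$ otherwise.

*Case 2: $W\le y$ and $q_b>2y$.* By (7), $V=q_b$ and $\Delta\le2^Kg^KV$. The inequality of arithmetic and geometric means gives

$$g^KV\le\delta\xi^Mg^{K+\alpha}+\delta^{-1}\xi^{-M}g^{K-\alpha}V^2.$$

By (11), $g^{K+\alpha}\le(\ell^\star)^\kappa$. Since $g\le V$ and $\alpha\le K$, the second term is at most $\xi^{-M}V^L\tau$, where $\tau=V^{1-\alpha}/\delta$. Now use $\tau\le1+\tau^{d+1}$ and $V^L\tau^{d+1}=\delta^{-(d+1)}V^{d+1}$.

*Case 3: $W\le y$ and $q_b\le2y$.* If $y=0$, then $\Delta=0$. Otherwise the round is close. Put $\zeta=(g/y)^K\le1$. Each $c\in S_t$ has $q_c\le\min(q_c,y)\,z/y$, so (11) gives

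$$\Delta\le g^Ky\big((z/y)^L-1\big)\lesssim g^K(z-y)=\delta y^{K+\alpha}\xi\zeta\eta.$$

If $\eta\le\xi\zeta^{1/\beta}$, the right side is at most $\delta\xi^2\zeta^\kappa y^{K+\alpha}\le\delta\xi^M(\ell^\star)^\kappa$. Otherwise $\xi\zeta\le\min(\eta,\eta^\beta)$, which gives the last term of the lemma. ∎

The upper bound now follows by summing over rounds.

**Theorem 2.** *On every instance, Algorithm 1 satisfies*

$$\mathbb ER(T)\lesssim B+N^{\frac1{d+2}}\Big(\sum_t(\ell_t^\star)^\kappa\Big)^{\frac{d+1}{d+2}}.$$

*Proof.* Sum Lemma 5 over $t$ and take expectations. In each round, $\xi$ is independent of $W$, and $\mathbb E\xi^M<\infty$ because $M<m$. The terms containing $W$ and $V$ are therefore bounded by (8) and (9).

Group the close rounds by $2^j\le\eta<2^{j+1}$, and apply (10) with $\lambda=\delta2^j$. The last term of Lemma 5 contributes

$$\lesssim N\delta^{-(d+1)}\sum_{j\in\mathbb Z}2^{-j(d+2)}\min(2^{2j},2^{(1+\beta)j})\lesssim N\delta^{-(d+1)},$$

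since $2<d+2<1+\beta$. Altogether,

$$\mathbb ER(T)\lesssim B+\delta\sum_t(\ell^\star_t)^\kappa+N\delta^{-(d+1)}.$$

The algorithm does not depend on $\delta$, so we may take the infimum over $\delta>0$. ∎

## VI. Comparison of the Bounds

Theorems 1 and 2 together give the minimax rate stated in the abstract. We first express it in terms of the total outage of the offline optimum.

**Corollary 2.** *Let $0\le\Lambda\le T$. Over instances with $\sum_t\ell_t^\star\le\Lambda$, the minimax regret has order*

$$\begin{cases}N+N^{\frac1{d+2}}\Lambda^{\frac{d+1}{d+2}},&K\ge d,\\[4pt] N^{\frac{K+1}{d+1}}T^{\frac{d-K}{d+1}}+N^{\frac1{d+2}}\big(\Lambda^\kappa T^{1-\kappa}\big)^{\frac{d+1}{d+2}},&K<d.\end{cases}$$

*Over covered instances it has order $B$. In both settings, a bound independent of $T$ exists if and only if $K\ge d$.*

*Proof.* If $K\ge d$, then $\kappa\ge1$ and $\sum_t(\ell^\star_t)^\kappa\le\Lambda$. For the lower bound, take $h_t=1$ in $\lfloor\Lambda\rfloor$ rounds and $h_t=0$ in the rest. If $K<d$, concavity gives $\sum_t(\ell^\star_t)^\kappa\le\Lambda^\kappa T^{1-\kappa}$, and we take $h_t=\Lambda/T$. The covered case follows from Lemma 2 and Theorem 2. ∎

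For a planar deployment ($d=2$), the minimax rates are as follows.

| Probes | Covered instances | Instances with $\ell^\star_t\le h$ for all $t$ |
|---|---|---|
| $K=1$ | $N^{2/3}T^{1/3}$ | $N^{2/3}T^{1/3}+h^{5/8}N^{1/4}T^{3/4}$ |
| $K=2$ | $N$ | $N+h^{3/4}N^{1/4}T^{3/4}$ |
| $K=3$ | $N$ | $N+h^{13/16}N^{1/4}T^{3/4}$ |

If any link is blocked anywhere, (1) gives $(N\log T)^{1/4}T^{3/4}$ for every entry. We can also say how far (1) can be improved in terms of $H$ itself.

**Corollary 3.** *Fix $N$ and $H\in(0,1]$. For all sufficiently large $T$, the minimax regret over instances with $\max_{a,x}q_a(x)^K\le H$ has order*

$$H^{1+\frac1{K(d+2)}}\,N^{\frac1{d+2}}\,T^{\frac{d+1}{d+2}}.$$

*Proof.* These instances have $\ell^\star_t\le H^{L/K}$. Since $(K+\alpha)\frac{d+1}{d+2}=K+\frac1{d+2}$ and $B=o(T^{(d+1)/(d+2)})$, Theorem 2 gives the upper bound.

For the lower bound, follow the proof of Theorem 1 with $h_t=H^{L/K}$. There is a single scale $s\le H^{1/K}$. As $T$ grows, $\delta\to0$ and $T/n_s\to\infty$, so this scale becomes usable. The instance in case (c) has $q_a\le s$ everywhere and gives the stated regret. ∎

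## VII. Conclusion

We determined the minimax regret of Bernoulli CBwP in terms of $N$, $T$ and any sequence of bounds on the optimal outage probability. For long horizons, the logarithm in the bound of [1] can be removed, and the exponent of $H$ can be raised to $1+1/(K(d+2))$ but no further. Measuring an instance by its best links gives a larger gain: the regret can be made independent of the horizon exactly when there are at least as many probes as context dimensions. Our results assume independent Bernoulli links and a context sequence fixed in advance, and we have not optimized the dependence of the constants on $K$ and $d$.
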